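# THE WORST-CASE COST OF COCHRAN'S TAKE-ALL RULE IN MULTIVARIATE SURVEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an optimum allocation asks for more units than some strata contain, the usual remedy is to enumerate those strata completely and reallocate among the others, repeating as needed. For one survey variable this rule is known to be optimal. This paper finds how much it can lose with $p$ variables and $L$ strata, assuming linear costs, real-valued sample sizes and an exact solution at each reallocation.

Let $\rho_1=1$ and $\rho_{m+1}=\rho_m+1/(16\rho_m-8)$. If $p\ge L/2$, the supremum of the ratio of the rule's cost to the minimum cost is exactly $\rho_{\lceil L/2\rceil}$. This is $9/8$ for three strata and grows like $\sqrt L/4$. In general the supremum is asymptotic to $\sqrt{m/8}$ as $m=\min(p,\lceil L/2\rceil)$ tends to infinity. By contrast, when the only bounds are minimum sample sizes, the corresponding rule never adds more than 25 percent to the cost.

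Keywords: Convex programming, stratified sampling, take-all strata, worst-case analysis.

## CONTENTS

Summary; Introduction; The Rule; Cost of the Rule; Implementing the Rule; Conclusions; References; Appendix.

## SUMMARY

Allocation programs often ignore the stratum sizes at first and repair the answer afterward. A stratum that receives too large a sample is declared a take-all stratum, and that decision is never reviewed. With several variables the decision can be wrong, because meeting the requirement on one variable may remove the reason for sampling heavily on behalf of another.

This report measures the consequences. With three strata the extra cost can approach 12.5 percent, and with 33 strata and 17 variables the cost can more than double. No fixed factor covers all surveys. On the other hand, the loss is limited by the number of times the program is rerun, and a check made after the last run bounds the loss in the survey at hand.

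## INTRODUCTION

Bethel (1986) gives an algorithm for the least costly stratified sample that meets a variance requirement on each of several variables. The algorithm does not enforce the bounds $1\le n_i\le N_i$. A footnote refers the reader to the method of Cochran (1977, p. 104), which fixes the offending strata at their bounds and solves again. For the upper bounds this is still the practice: it is the procedure described in the documentation of the function `beat.1st` of the package R2BEAT (Barcaroli, Fasulo, Guandalini and Terribili, 2023). The question taken up here is how much the method can lose.

For one variable it loses nothing. Wesołowski, Wieczorkowski and Wójciak (2022) prove this for a fixed total sample size, and Wójciak (2023) for a fixed variance. Bitran and Hax (1981) treat such "pegging" methods for general convex problems with one linear constraint. Wesołowski, Wieczorkowski and Wójciak (2024) show that pegging at upper and lower bounds simultaneously can fail even for one variable, and they give a correct method for that case. For several variables the bounded problem can be solved by other means, such as the integer programs of Brito, Silva, Semaan and Maculan (2015). No analysis of the cost of the multivariate pegging rule is known to the author.

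In Bethel's notation, the problem is to minimize

$$C(n)=\sum_{i=1}^L c_in_i \tag{1}$$

over positive real $n_i$, subject to

$$\sum_{i=1}^L a_{ji}/n_i\le 1,\qquad 1\le j\le p, \tag{2}$$

$$n_i\le N_i,\qquad 1\le i\le L. \tag{3}$$

Here $c_i>0$ and $a_{ji}\ge0$, and each stratum has $a_{ji}>0$ for some $j$. The permitted variances are positive, which means that

$$\sum_i a_{ji}/N_i<1,\qquad 1\le j\le p. \tag{4}$$

Every such array arises from a survey: take $a_{ji}$ as the weighted stratum variance $w_i^2S_{ij}^2$, and $v_j=1-\sum_i a_{ji}/N_i$ as the permitted variance. In the variables $x_i=1/n_i$ the constraints are linear and the cost is strictly convex. The problem therefore has a unique solution $n^*$, and the same is true when (3) is dropped.

The rule is defined in the next section, and its worst case is found in the third. The fourth section treats a check on the result and minimum sample sizes.

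## THE RULE

Let $U_1=\{1,\dots,L\}$. In round $t$ the strata in $U_t$ are *free*, and the others are held at $N_i$. Let $n^t$ minimize (1) over the free strata, subject to (2) alone. Put

$$P_t=\{i\in U_t: n_i^t\ge N_i\}.$$

If $P_t$ is empty, the rule stops, with $T=t$ and $\hat n=n^T$. Otherwise the strata in $P_t$ are *pegged*, and $U_{t+1}=U_t\setminus P_t$.

At least one stratum always remains free. For if $P_t=U_t$, then by (4) every constraint would be slack at $n^t$, and the cost could be lowered. The quantity to be studied is

$$Q=C(\hat n)/C(n^*).$$

A small example shows what goes wrong. Take unit costs, $N=(148,1000,30)$, and the constraints

$$\frac1{n_1}+\frac1{n_2}\le\frac1{75},\qquad \frac1{n_2}+\frac1{n_3}\le\frac{11}{300}.$$

The first round gives approximately $(148.2,\,151.9,\,33.2)$, so strata 1 and 3 are pegged. The second round gives $(148,300,30)$, at a cost of 478. The optimum is $(100,300,30)$, at a cost of 430.

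In the first round, stratum 3 contributes a negative amount to the variance of the second variable. This hides the need for a large sample in stratum 2, and stratum 1 is pegged to make up for a shortage that will not last.

The *current problem* in round $t$ is (1)–(3) with the strata outside $U_t$ held at $N_i$. After the held strata are deleted and the constraints are rescaled, it has the original form and satisfies (4). A round is called *wrong* if it pegs a stratum that is not completely enumerated in the solution of the current problem.

## COST OF THE RULE

Define

$$\rho_1=1,\qquad \rho_{m+1}=\rho_m+\frac1{8(2\rho_m-1)}, \tag{5}$$

so that $\rho_2=9/8$ and $\rho_3=49/40$. Let $R(L,p)$ be the supremum of $Q$ over all problems with $L$ strata and $p$ variables. The main result follows from three others, whose proofs come after it.

**Theorem 1.** If at most $m-1$ rounds are wrong, then $Q\le\rho_m$. No more than $(L-1)/2$ rounds can be wrong.

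**Theorem 2.** Let $m\ge2$ and $\delta>0$. There is a problem with $2m-1$ strata, $m$ variables, unit costs and integer $N_i$ on which the rule takes $m$ rounds and $Q>\rho_m-\delta$.

**Theorem 3.** Whatever the number of strata,

$$Q\le \tfrac12+\sqrt{p-\tfrac34}\qquad\text{and}\qquad Q\le\sqrt{p/8}+3p^{1/4}.$$

The first bound in Theorem 3 contains the optimality of the rule for $p=1$. The second is the better one for large $p$.

**Theorem 4.** Let $m=\min(p,\lceil L/2\rceil)$. If $p\ge L/2$, then

$$R(L,p)=\rho_{\lceil L/2\rceil}=\tfrac12+\tfrac14\sqrt L+o(1)\qquad(L\to\infty).$$

For all $L$ and $p$,

$$\tfrac12+\sqrt{(m+1)/8}\ \le\ \rho_m\ \le\ R(L,p)\ \le\ \sqrt{m/8}+3m^{1/4}.$$

Proof: Repeating a constraint does not change $Q$. Neither does replacing a stratum by two copies, each with the same $N_i$ and with $c_i$ and the $a_{ji}$ halved, since by uniqueness the copies always receive equal samples. Thus $R$ is nondecreasing in both arguments, and Theorem 2 gives

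$$R(L,p)\ge R(2m-1,m)\ge\rho_m.$$

(For $m=1$ this is trivial.) Theorem 1 gives $R(L,p)\le\rho_{\lceil L/2\rceil}$, so equality holds when $p\ge L/2$.

If $m=p$, the last inequality of the theorem is Theorem 3. Otherwise $R(L,p)=\rho_m\le R(2m-1,m)$, and Theorem 3 applies again.

Finally, $\sigma_m=2\rho_m-1$ satisfies $\sigma_{m+1}^2=\sigma_m^2+\frac12+1/(16\sigma_m^2)$. Summing gives first the lower and then the upper bound in

$$\frac{m+1}2\le\sigma_m^2\le\frac{m+1}2+\frac{\log m}8, \tag{6}$$

and the remaining assertions follow. ∎

Some values for $p\ge L/2$ are shown below. By (6), $\rho_{17}>2$.

| $L$ | 1–2 | 3–4 | 5–6 | 9–10 | 19–20 |
|---|---|---|---|---|---|
| $R(L,p)$ | 1 | 1.125 | 1.225 | 1.388 | 1.697 |

The proofs of Theorems 1–3 use a few consequences of the conditions of Kuhn and Tucker (1951). These conditions are necessary and sufficient here, since the cost is convex and the constraints are linear in $x$. For each round there are $\lambda_j^t\ge0$, vanishing when constraint $j$ is slack, such that

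$$c_i(n_i^t)^2=\sum_j\lambda_j^ta_{ji},\qquad i\in U_t. \tag{7}$$

Hence any $n$ satisfying (2) has

$$\lambda_j^t\sum_{i=1}^L a_{ji}\Big(\frac1{n_i}-\frac1{n_i^t}\Big)\le0,\qquad 1\le j\le p. \tag{8}$$

If $n$ also agrees with $n^t$ outside $U_t$, then summing (8) over $j$ gives

$$\sum_i c_in_i^t\Big(\frac{n_i^t}{n_i}-1\Big)\le0, \tag{9}$$

or equivalently

$$C(n)-C(n^t)\ge\sum_i c_i(n_i-n_i^t)^2/n_i. \tag{10}$$

Sample sizes will be measured against the optimum. Write

$$\pi_i=\frac{c_in_i^*}{C(n^*)},\qquad r_i^t=\frac{n_i^t}{n_i^*},\qquad \hat r_i=\frac{\hat n_i}{n_i^*},\qquad \pi(E)=\sum_{i\in E}\pi_i.$$

Then $\sum\pi_i=1$ and $Q=\sum\pi_i\hat r_i$. Every pegged stratum has $\hat r_i=N_i/n_i^*\ge1$.

Two devices below are borrowed. Combining a first-order condition with $r(1-r)\le\frac14$ is familiar from the theory of congestion games (Correa, Schulz and Stier-Moses, 2008). Bertsimas, Farias and Trichakis (2011) obtain square-root losses from a similar condition in a different allocation problem.

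The following lemma is essentially a rule of Theil and van de Panne (1960).

**Lemma 1.** If $P_t$ is not empty, some stratum in $P_t$ is completely enumerated in the solution of the current problem.

Proof: It is enough to take $t=1$. Suppose that $n_i^*<N_i$ for all $i\in P_1$. Then $n^1\ne n^*$, so $C(n^1)<C(n^*)$. Move the vector of reciprocals a short distance from that of $n^*$ toward that of $n^1$. This preserves (2). It preserves (3) on $P_1$ because those bounds are slack at $n^*$, and off $P_1$ because both endpoints satisfy them. By convexity it lowers the cost, which is a contradiction. ∎

**Proof of Theorem 1.** By Lemma 1 a wrong round pegs at least two strata. One stratum is never pegged, so at most $(L-1)/2$ rounds are wrong.

The bound on $Q$ is proved by induction on $T$. If $T=1$, then $Q=1$. Suppose $T>1$ and let $s=\pi(P_1)$. The later rounds are the rule applied to the current problem of round 2. Raising $n_i^*$ to $N_i$ on $P_1$ gives a feasible point for that problem, so its minimum cost on $U_2$ is at most $(1-s)C(n^*)$.

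If round 1 is not wrong, the strata in $P_1$ cost $sC(n^*)$, and by induction

$$Q\le s+(1-s)\rho_m\le\rho_m.$$

If round 1 is wrong, then $m\ge2$. Taking $n=n^*$ in (9) gives $\sum\pi_ir_i^1(r_i^1-1)\le0$, that is,

$$\sum_i\pi_i\big(r_i^1-\tfrac12\big)^2\le\tfrac14.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i\in P_1}\pi_i\hat r_i\le\sum_{i\in P_1}\pi_ir_i^1\le\frac{s+\sqrt s}2.$$

At most $m-2$ later rounds are wrong, so

$$Q\le\frac{s+\sqrt s}2+(1-s)\rho_{m-1}=\rho_{m-1}+\frac{\sqrt s-\sigma_{m-1}s}2\le\rho_{m-1}+\frac1{8\sigma_{m-1}}=\rho_m. \tag{11}$$

This completes the induction. ∎

**Proof of Theorem 2.** The problem is built to make (11) nearly an equality in each of the first $m-1$ rounds. It has $m$ *main* strata, which carry almost all the cost, and $m-1$ cheap *auxiliary* strata, which uncover the constraints one at a time.

*The data.* For $1\le t<m$ let

$$s_t=\frac1{4\sigma_{m-t}^2},\qquad u_t=\sigma_{m-t}+\frac12\ \ge\frac32,$$

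and let $s_m=u_m=1$. Put $\gamma_t=s_t\prod_{k<t}(1-s_k)$, so that $\sum_{t=1}^m\gamma_t=1$. For $t<m$, direct substitution gives

$$s_tu_t(u_t-1)=\frac{1-s_t}4,\qquad s_tu_t+(1-s_t)\rho_{m-t}=\rho_{m-t+1},\qquad s_tu_t^2\le\frac9{16}.$$

It follows that

$$\gamma_tu_t(u_t-1)=\frac14\sum_{i>t}\gamma_i\quad(t<m),\qquad\quad \sum_{t=1}^m\gamma_tu_t=\rho_m. \tag{12}$$

Let $\varepsilon>0$ be small and rational. For $1\le t<m$ define

$$M_t=9^{m-t},\qquad \theta_t=\frac{\sum_{k=t}^{m-1}M_k-1}{\sum_{k=t}^{m-1}3^{k-t}M_k},\qquad \mu_t=\frac{\varepsilon}{M_t\theta_t^2}.$$

The numerator of $\theta_t$ is at least $\frac89M_t$ and is less than the denominator. The denominator is less than $\frac32M_t$. Thus $\frac12<\theta_t<1$ and $0<\mu_t<\varepsilon$.

Main stratum $i$ has unit cost $\gamma_i$. Its size is $u_i/(1+\varepsilon)$ for $i<m$, and 2 for $i=m$. Each auxiliary stratum has unit cost $\varepsilon$ and size 1. Write $x_i$ and $y_k$ for the reciprocal sample sizes in main stratum $i$ and auxiliary stratum $k$. For $j<m$, constraint $j$ is

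$$\gamma_ju_j^2\Big(x_j-\frac1{u_j}\Big)+\sum_{i=j+1}^m d_{ji}(x_i-2)+2\sum_{k<j}M_k(y_k-1)\le0, \tag{13}$$

where $d_{ji}=\gamma_i/4$ for $i<m$ and $d_{jm}=\gamma_m/4-\mu_j>0$. Constraint $m$ is

$$x_m-1+\sum_{k<m}M_k(y_k-1)\le0. \tag{14}$$

Moving the constants to the right and dividing by their total puts each constraint in the form (2).

*The minimum cost.* At the point where all $x_i$ and $y_k$ equal 1, the left side of (13) equals $\mu_j<\varepsilon$, by (12). Lowering every $x_i$ to $1-\sqrt\varepsilon$ reduces it by at least $\gamma_j\sqrt\varepsilon$. For small $\varepsilon$ the new point satisfies (13) and (14) strictly, and it satisfies (3). Therefore (4) holds, and

$$C(n^*)\le(1-\sqrt\varepsilon)^{-1}+(m-1)\varepsilon. \tag{15}$$

*The rounds.* It will be shown that round $t<m$ pegs exactly main stratum $t$ and auxiliary stratum $t$. Assume this for the earlier rounds, and consider the point

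$$x_i=\begin{cases}(1+\varepsilon)/u_i,& i<t,\\ 1/u_t,& i=t,\\ 2,& i>t,\end{cases}\qquad\qquad y_k=\begin{cases}1,&k<t,\\ 3^{k-t}\theta_t,&k\ge t.\end{cases}$$

Note that $y_t<1$, while $y_k>1$ for $k>t$. The constraints are checked as follows.

- Constraint $t$ holds with equality. So does constraint $m$, since $\sum_kM_k(y_k-1)=-1$ by the choice of $\theta_t$.
- If $t<j<m$, the first term of (13) is less than 2 and the second vanishes. The third is at most $-2$, since the terms $M_k(y_k-1)$ with $k\ge j$ are positive.
- If $j<t$, the first term of (13) is less than $\varepsilon$, the second is at most $-d_{jt}$, and the third vanishes. The total is negative for small $\varepsilon$.

Give constraint $t$ the multiplier 1, constraint $m$ the multiplier $\mu_t$, and the others zero. Condition (7) then reads

$$\gamma_t/x_t^2=\gamma_tu_t^2,\qquad \gamma_i/x_i^2=d_{ti}\ \ (t<i<m),\qquad \gamma_m/x_m^2=d_{tm}+\mu_t,$$

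$$\varepsilon/y_k^2=\mu_tM_k\ \ (k\ge t),$$

and all of these hold. The point is therefore the solution of round $t$. The two strata numbered $t$ exceed their sizes, and the other free strata are strictly below theirs, as claimed.

In round $m$ only main stratum $m$ is free, and (14) says that $x_m\le1$. The value $x_m=1$ satisfies the other constraints, by the third item above with $t=m$. The rule stops, and by (12)

$$C(\hat n)\ge\rho_m/(1+\varepsilon).$$

Together with (15), this gives $Q>\rho_m-\delta$ for small $\varepsilon$.

*Rescaling.* Multiplying $n_i$, $N_i$ and the $a_{ji}$ by $\kappa_i$, and dividing $c_i$ by $\kappa_i$, changes neither the course of the rule nor $Q$. Take $\kappa_i=\kappa c_i$. The costs become equal, and so may be taken to be 1. Since every $c_iN_i$ is rational, $\kappa$ can be chosen to make all stratum sizes integers. It can also be chosen so large that every sample size in every round exceeds any given number. ∎

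In this example at most two constraints bind in any round. Bethel observed that few constraints are usually binding, but that alone does not protect the rule.

Theorem 3 needs some further notation. Put $b_{ji}=a_{ji}/(n_i^*C(n^*))$. Then (7), and (8) with $n=n^*$, become

$$\pi_i(r_i^t)^2=\sum_j\lambda_j^tb_{ji}\quad(i\in U_t),\qquad\quad \lambda_j^t\sum_{i=1}^Lb_{ji}\Big(1-\frac1{r_i^t}\Big)\le0. \tag{16}$$

Let $\tau_i$ be the last round in which stratum $i$ is free. Then $r_i^t\ge\hat r_i$ for all $t\ge\tau_i$.

**Lemma 2.** Let $t<T$ and $k\ge1$. Let $E$ be a set of strata that are eventually pegged and have $\hat r_i\ge k$. For any set $J$ of constraints,

$$\Big(1-\frac1k\Big)\sum_{j\in J}\sum_{i\in E}\lambda_j^tb_{ji}\le\frac{\pi(U_{t+1}\setminus E)+k\,\pi(E)}4.$$

Proof: Write $r_i=r_i^t$ and $g_i=\sum_{j\in J}\lambda_j^tb_{ji}$. By (16), $g_i\le\pi_ir_i^2$ on $U_t$, and

$$\Big(1-\frac1k\Big)\sum_{i\in E}g_i\le\sum_{i\notin E}g_i\Big(\frac1{r_i}-1\Big)+\sum_{i\in E}g_i\Big(\frac1{r_i}-\frac1k\Big).$$

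A term of the first sum on the right is positive only if $r_i<1$. Then $i\in U_{t+1}$, and the term is at most $\pi_ir_i(1-r_i)\le\pi_i/4$. A term of the second sum is positive only if $r_i<k$. Then $i$ is free, and the term is at most $\pi_i(r_i-r_i^2/k)\le k\pi_i/4$. ∎

**Proof of Theorem 3.** *The first bound.* Let $\Lambda_j^t=\max_{t'\ge t}\lambda_j^{t'}$ and $\Lambda_j^{T+1}=0$, and put $z_{ji}^t=\Lambda_j^tb_{ji}/\pi_i$. If $\Lambda_j^t>\Lambda_j^{t+1}$, then $\lambda_j^t=\Lambda_j^t>0$. Hence (16) gives

$$\sum_i\pi_i\sum_j\sum_{t=1}^T\big(z_{ji}^t-z_{ji}^{t+1}\big)\Big(1-\frac1{r_i^t}\Big)\le0. \tag{17}$$

Fix $i$, and write $\tau=\tau_i$ and $Z=\sum_jz_{ji}^\tau$. By (16), $Z\ge\hat r_i^2$. Equality holds if $i$ is never pegged, and otherwise $\hat r_i\ge1$. In either case the terms with $t\ge\tau$ in the inner double sum total at least

$$Z(1-1/\hat r_i)\ge\hat r_i(\hat r_i-1).$$

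For the other terms use $f(z)=(1-\sqrt z)_+^2$, where the subscript denotes the positive part. This function is convex and nonincreasing, with $f(0)=1$ and $f'(z)=\min(0,1-z^{-1/2})$. If $t<\tau$ and $z_{ji}^t>z_{ji}^{t+1}$, then $z_{ji}^t\le(r_i^t)^2$ by (16). Therefore

$$\big(z_{ji}^t-z_{ji}^{t+1}\big)\Big(1-\frac1{r_i^t}\Big)\ge\big(z_{ji}^t-z_{ji}^{t+1}\big)f'(z_{ji}^t)\ge f(z_{ji}^t)-f(z_{ji}^{t+1}).$$

When $z_{ji}^t=z_{ji}^{t+1}$ both outer expressions vanish. So the terms with $t<\tau$ total at least $-\sum_jf(z_{ji}^\tau)$. By convexity and monotonicity,

$$\sum_jf(z_{ji}^\tau)\le p-1+f(Z)\le p-1+f(\hat r_i^2).$$

Now (17) yields $\sum_i\pi_i\psi(\hat r_i)\le p-1$, where $\psi(r)=r(r-1)-f(r^2)$. The function $\psi$ equals $r-1$ for $r\le1$ and $r(r-1)$ for $r\ge1$, so it is convex. Since $Q\ge1$, Jensen's inequality gives $Q(Q-1)\le p-1$, which is the first bound.

*The second bound.* Let $K=1+p^{1/4}\ge2$, and let $V$ be the set of pegged strata with $\hat r_i\ge K$. For $t<T$ put $q_t=\pi(U_{t+1})$. Define

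$$B_j=\sum_{i\in V}b_{ji},\qquad E_j=\{i\in V:b_{ji}>K^2\pi_iB_j\},\qquad D_j=\sum_{i\in E_j}b_{ji}.$$

Summing the defining inequality over $E_j$ shows that $\pi(E_j)\le K^{-2}$.

Apply Lemma 2 first with $k=2$, $E=V$ and all the constraints, and then with $k=K$, $E=E_j$ and $J=\{j\}$. This gives, for $t<T$,

$$\sum_j\lambda_j^tB_j\le1,\qquad\quad\lambda_j^tD_j\le\frac K{4(K-1)}\Big(q_t+\frac1K\Big). \tag{18}$$

Let $i\in V$. Use (16) in round $\tau_i$, and split the sum over $j$ according to whether $i\in E_j$. By (18),

$$\pi_i\hat r_i^2\le K^2\pi_i+\frac K{4(K-1)}\Big(q_{\tau_i}+\frac1K\Big)\sum_{j:\,i\in E_j}\frac{b_{ji}}{D_j}.$$

For each $j$ the fractions $b_{ji}/D_j$, $i\in E_j$, total at most 1. Since $(\hat r_i-K)^2\le\hat r_i^2-K^2$ on $V$, it follows that

$$\sum_{i\in V}\frac{\pi_i(\hat r_i-K)^2}{q_{\tau_i}+1/K}\le\frac{pK}{4(K-1)}.$$

Also $\sum_{i\in V}\pi_iq_{\tau_i}\le\frac12$. Indeed, this sum is at most the probability that $\tau_{i'}>\tau_i$ when $i$ and $i'$ are drawn independently from $\pi$. The Cauchy–Schwarz inequality now gives

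$$\sum_{i\in V}\pi_i(\hat r_i-K)\le\Big(\frac p8\cdot\frac{K+2}{K-1}\Big)^{1/2}\le\sqrt{\frac p8}\,\Big(1+\frac3{2(K-1)}\Big).$$

Pegged strata outside $V$ have $\hat r_i<K$. The strata that are never pegged satisfy $\sum_{U_T}\pi_i\hat r_i\le\pi(U_T)$, since $n^*$ on $U_T$, with $N_i$ elsewhere, is feasible in the last round. Altogether,

$$Q\le K+\sqrt{p/8}+\frac3{2\sqrt8}\,p^{1/4}\le\sqrt{p/8}+3p^{1/4}. \qquad∎$$

## IMPLEMENTING THE RULE

The last round is never wrong, so Theorem 1 gives $Q\le\rho_T$. If the program is run only twice, the loss is at most 12.5 percent, however many strata and variables there are. By Theorem 2, no smaller bound can be based on the number of runs alone.

A check on the particular survey comes from ordinary Lagrangian duality. Using the multipliers of the last round, compute

$$\bar n_i=\Big(\sum_j\lambda_j^Ta_{ji}/c_i\Big)^{1/2}$$

for every stratum, including the pegged ones. Then

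$$C(\hat n)-C(n^*)\le\sum_{i\notin U_T}\frac{c_i(N_i-\bar n_i)_+^2}{N_i}. \tag{19}$$

To see this, put $h_i(y)=c_i(y+\bar n_i^2/y)$. By (8), the left side of (19) is at most $\sum_i[h_i(\hat n_i)-h_i(n_i^*)]$. The value $\hat n_i$ minimizes $h_i$ on $(0,N_i]$ unless $i$ is pegged and $\bar n_i<N_i$. In that case the bracket is at most $h_i(N_i)-2c_i\bar n_i$, which is the corresponding term of (19).

Bethel's footnote also covers minimum sample sizes, and for these the outcome is quite different. Replace (3) by $n_i\ge\ell_i>0$, with no upper bounds, and let $n^*$ be the new optimum. In each round, peg at $\ell_i$ the free strata with $n_i^t\le\ell_i$. Stop when there are no such strata, or when no stratum remains free. Call the result $\hat n$, and let $P$ be the set of all pegged strata.

**Theorem 5.** With minimum sample sizes as the only bounds, every round is feasible and

$$C(\hat n)\le C(n^*)+\frac14\sum_{i\in P}c_i\ell_i\le\frac54\,C(n^*).$$

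The coefficient $\frac14$ in the first inequality cannot be reduced, even for $L=3$ and $p=2$.

Proof: Put $\tilde n^0=n^*$ and $\tilde n_i^t=\max(n_i^t,\ell_i)$. Then $\tilde n^{t-1}$ satisfies (2) and equals $\ell_i$ on the strata already pegged, so it is feasible in round $t$.

For $i\in P_t$ one has $\tilde n_i^{t-1}\ge\ell_i\ge n_i^t$. The function $(y-n_i^t)^2/y$ increases for $y\ge n_i^t$, so (10) gives

$$C(\tilde n^{t-1})-C(n^t)\ge\sum_{i\in P_t}c_i(\ell_i-n_i^t)^2/\ell_i.$$

On the other hand, $C(\tilde n^t)-C(n^t)=\sum_{i\in P_t}c_i(\ell_i-n_i^t)$. Subtracting,

$$C(\tilde n^t)-C(\tilde n^{t-1})\le\sum_{i\in P_t}c_in_i^t\Big(1-\frac{n_i^t}{\ell_i}\Big)\le\frac14\sum_{i\in P_t}c_i\ell_i.$$

Sum over $t$, noting that the last $\tilde n^t$ is $\hat n$. The second inequality holds because $n_i^*\ge\ell_i$. Sharpness is shown in the Appendix. ∎

For equal costs and the bound $n_i\ge1$, the loss is thus at most a quarter of a sampling unit for each pegged stratum.

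## CONCLUSIONS

The take-all rule is exact for one variable, but in multivariate surveys it has no constant guarantee. Its worst-case cost ratio has been found exactly when $p\ge L/2$, and to leading order whenever $L$ and $p$ are both large. The corresponding rule for minimum sample sizes, used alone, is always within a factor of $5/4$.

The worst cases are specially constructed and say nothing about the size of typical losses. It is therefore recommended that programs using the rule report the bound (19), and that a method which enforces (3) directly be used when that bound is large.

The exact value of $R(L,p)$ for $2\le p<L/2$ has not been determined. Theorem 4 shows that it is at least $\rho_p$, and it would be of interest to know whether equality holds.

## REFERENCES

Barcaroli, G., Fasulo, A., Guandalini, A., and Terribili, M.D. (2023). Two-Stage Sampling Design and Sample Selection with the R Package R2BEAT. *The R Journal*, article RJ-2023-069. See also the package manual, entry `beat.1st`.

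Bertsimas, D., Farias, V.F., and Trichakis, N. (2011). The Price of Fairness. *Operations Research*, 59, 17-31.

Bethel, J. (1986). An Optimum Allocation Algorithm for Multivariate Surveys. SRS-USDA Staff Report No. SF&SRB-89.

Bitran, G.R., and Hax, A.C. (1981). Disaggregation and Resource Allocation Using Convex Knapsack Problems with Bounded Variables. *Management Science*, 27, 431-441.

Brito, J.A.M., Silva, P.L.N., Semaan, G.S., and Maculan, N. (2015). Integer Programming Formulations Applied to Optimal Allocation in Stratified Sampling. *Survey Methodology*, 41, 427-442.

Cochran, W.G. (1977). *Sampling Techniques*, 3rd ed. Wiley, New York.

Correa, J.R., Schulz, A.S., and Stier-Moses, N.E. (2008). A Geometric Approach to the Price of Anarchy in Nonatomic Congestion Games. *Games and Economic Behavior*, 64, 457-469.

Kuhn, H.W., and Tucker, A.W. (1951). Nonlinear Programming. *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 481-492.

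Theil, H., and van de Panne, C. (1960). Quadratic Programming as an Extension of Classical Quadratic Maximization. *Management Science*, 7, 1-20.

Wesołowski, J., Wieczorkowski, R., and Wójciak, W. (2022). Optimality of the Recursive Neyman Allocation. *Journal of Survey Statistics and Methodology*, 10. arXiv:2105.14486.

Wesołowski, J., Wieczorkowski, R., and Wójciak, W. (2024). Recursive Neyman Algorithm for Optimum Sample Allocation under Box Constraints on Sample Sizes in Strata. arXiv:2304.07034.

Wójciak, W. (2023). Another Solution for Some Optimum Allocation Problem. arXiv:2204.04035.

## APPENDIX

The following example shows that the coefficient $\frac14$ in Theorem 5 is the best possible. Let $M$ be large and $\varepsilon=M^{-3/2}$. Take unit costs, minimum sizes $\ell=(2,\,1,\,\varepsilon/(1-\varepsilon))$, and the constraints

$$\frac1{n_1}+\frac{M^2-1}{n_2}\le1+\frac{M^2-1}M,\qquad\quad\frac1{n_2}+\frac{\varepsilon^2}{n_3}\le\frac1M+\varepsilon.$$

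At $(1,M,\varepsilon)$ both constraints hold with equality, and (7) holds with both multipliers equal to 1 for the constraints as written. This point is therefore the solution of the first round, and strata 1 and 3 are pegged. The second constraint then forces $1/n_2\le M^{-1}+M^{-3}$, so that

$$C(\hat n)\ge M+2-M^{-1}.$$

However, the allocation $\big(2,\ M^2/(M+\tfrac12),\ 2\varepsilon\big)$ satisfies both constraints and all three minimum sizes, and it costs $M+\frac32+o(1)$. Thus the loss is at least $\frac12-o(1)$ as $M\to\infty$, while $\sum_{i\in P}c_i\ell_i$ tends to 2.
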